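# A short proof of the trajectory error bound for tangent-space regularized hybrid simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Zhao and Li that bounds the trajectory error of a linear hybrid simulation trained with tangent-space regularization. We derive it from one elementary estimate for linear differential equations. The estimate turns an exponential bound on the forcing into an exponential bound on the solution, so applying it twice only multiplies constants. No nested integrals appear, and no spectra have to be compared. The original argument tacitly uses an ordering of three spectral abscissas, and we show that this ordering can fail under the hypotheses of the theorem. The present proof covers every case and reduces the dimensional factor from order $m^6$ to order $m^2$.

**Key words.** hybrid simulation, distribution shift, regularization, error analysis, matrix exponential

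**MSC codes.** 68T99, 65L70, 34D09, 37M05

## 1. Introduction

Numerical solvers increasingly hand one expensive or unknown step to a learned model. Examples are the pressure solve in incompressible flow [6] and the closure of averaged turbulence equations [4]. Such a model is trained on true states but evaluated on simulated ones, and a small training error can push the simulation into regions with no data. Zhao and Li [8] counter this distribution shift by penalizing the component of the learned velocity that points away from the data manifold.

Their main theorem [8, section 3.3] treats linear dynamics with data in a subspace $V$. It bounds the trajectory error by a term governed by the dynamics along $V$, plus a remainder carrying the factor $\lambda^{-1/2}$, where $\lambda$ is the strength of the penalty.

The only proof we know of is the one in [8]. It estimates exponentials of Jordan blocks entry by entry and then substitutes three variation-of-constants formulas into one another. Each formula brings its own polynomial factor and one of three exponential rates $e_1,e_2,e_3$. In the remainder, $e_2$ and $e_3$ are then replaced by $\max(e_1,0)$, a step that the hypotheses do not justify. This suggests a question: *can the same bound be reached without following three rates through nested integrals?*

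In this paper, we show that it can. The error is already known to grow at exponential rate at most $\max(e_1,0)$, and a solution of known growth can be estimated without locating the eigenvalues of its equation. Lemma 3.1 makes this quantitative. The theorem follows by applying the lemma to the normal component of the error and then to the whole error.

The three error equations we use are those of [8], and our tools are classical. Bounds for the matrix exponential through the Jordan form are discussed by Van Loan [7]. Integrating slow modes forward in time and fast modes backward goes back to Perron [5]; see also [1]. Kurbatov and Kurbatova [2, 3] give explicit estimates of the resulting Green's function in terms of a spectral gap. No gap is available here, so we cut the spectrum at distance $1/T$ from the known growth rate, where $T$ is the time horizon. The proof relies on no result from these references.

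Section 2 fixes the setting and records the error equations. Section 3 proves the lemma and the theorem. Section 4 gives two examples concerning the hypotheses.

## 2. Mathematical formulation of the linear problem

In this section, we recall the model of [8] and write its error equation in three ways. All norms are 2-norms, $a\vee b=\max(a,b)$, and $\operatorname{eig}_{\max}(N)$ is the largest real part of an eigenvalue of $N$. We fix $T>0$ and put $\tau=1\vee T$.

### 2.1. The dynamics and the two estimators

Let $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times n}$ and $C^*,\widehat C\in\mathbb R^{n\times m}$. The true and simulated trajectories solve
$$
u'=(A+BC^*)u,\qquad \widehat u'=M\widehat u,\qquad \widehat u(0)=u(0),\qquad M:=A+B\widehat C .
$$
The data subspace $V\subset\mathbb R^m$ is invariant under $A+BC^*$ and contains the random initial state $u(0)$. Expectations are over $u(0)$, with $\widehat C$ fixed. We write $P$ for the orthogonal projection onto $V$, and $P^\perp=I-P$.

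The estimator $\widehat C_{\mathrm{OLS}}$ is the minimum-norm least squares fit to noisy samples of $C^*u$. The tangent-space regularized estimator $\widehat C_{\mathrm{TR}}$ adds the penalty $\lambda\|P^\perp(A+BC)u\|^2$, with $\lambda>0$, to that fit. They enter the analysis through their statistical errors
$$
l_{\mathrm{OLS}}(\widehat C)=\mathbb E\|(\widehat C-C^*)u\|^2,\qquad
l_{\mathrm{TR}}(\widehat C)=l_{\mathrm{OLS}}(\widehat C)+\lambda\,\mathbb E\|P^\perp Mu\|^2 .
$$

### 2.2. Three forms of the error equation

Define the residual by $r(t)=B(\widehat C-C^*)u(t)$ for $t\le T$ and $r(t)=0$ for $t>T$. Let $w$ solve
$$
w'=Mw+r,\qquad w(0)=0, \tag{2.1}
$$
on $[0,\infty)$. Then $w=\widehat u-u$ on $[0,T]$. Let $z=P^\perp w$ be the normal component. Substituting $w=Pw+z$ into (2.1) gives
$$
z'=(P^\perp M)\,z+\big(P^\perp r+P^\perp MP\,w\big), \tag{2.2}
$$
$$
w'=(MP)\,w+\big(r+Mz\big). \tag{2.3}
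$$
Since $V$ is invariant under $A+BC^*$, we also have $P^\perp r=P^\perp Mu$ on $[0,T]$.

## 3. Theoretical analysis

We first prove an estimate for a general linear equation and then apply it to (2.2) and (2.3). As in [8], let
$$
Q_m(\alpha,T)=m^2\int_0^T(2+s^{m-1})\,e^{\alpha s}\,ds .
$$

### 3.1. An estimate for solutions of known growth

Write an $m\times m$ matrix in Jordan form as $N=S(\Lambda+Z)S^{-1}$, and let $c=\operatorname{cond}(S)$. Here $\Lambda$ is diagonal, $Z$ is nilpotent, $\|Z\|\le1$, and the two commute. Let $\Pi=SDS^{-1}$, where the diagonal $0$–$1$ matrix $D$ selects Jordan blocks of total size at most $j$. Then $e^{sN}\Pi=S\,e^{s\Lambda}D\sum_{k<j}\frac{(sZ)^k}{k!}\,S^{-1}$. Hence, for every real $s$,
$$
\|e^{sN}\Pi\|\le c\,p_j(|s|)\max_\mu e^{s\operatorname{Re}\mu},\qquad p_j(s):=\sum_{k=0}^{j-1}\frac{s^k}{k!}, \tag{3.1}
$$
where $\mu$ runs over the selected eigenvalues and an empty maximum is $0$. For $s\ge0$ and $0\le k<m$ we have $s^k\le1+s^{m-1}$ and $s^k\le\tau^{m-1}(s/T)^k$, so
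$$
p_m(s)\le m(1+s^{m-1}),\qquad p_m(s)\le\tau^{m-1}e^{s/T}. \tag{3.2}
$$

**Lemma 3.1.** *Let $m\ge2$, let $N$ be singular, let $c$ be as above, and put $\alpha=\operatorname{eig}_{\max}(N)$. Suppose that $x'=Nx+g$ on $[0,\infty)$ with $x(0)=0$, where $g$ is a random piecewise continuous function. Suppose also that, for some $a,b,\gamma\ge0$,*
$$
\mathbb E\|g(t)\|\le b+ae^{\gamma t}\quad(t\ge0),\qquad \mathbb E\|x(t)\|=O(e^{\gamma t})\quad(t\to\infty).
$$
*Then:*

(i) $\mathbb E\|x(T)\|\le c\,b\,Q_m(\alpha,T)+(m+3)\,c\,a\,\tau^m e^{\gamma T}$.

(ii) *If $b=0$, then $\mathbb E\|x(t)\|\le(m-1)\,c\,a\,\tau^m e^{(\gamma+2/T)t}$ for all $t\ge0$.*

The terms containing $a$ do not involve the eigenvalues of $N$. The growth condition on $x$ is only qualitative, since its implied constant does not appear in the conclusion.

*Proof.* Put $\sigma=\gamma+1/T$, and let $\Pi$ select the blocks with $\operatorname{Re}\mu>\sigma$. Because $0$ is an eigenvalue, these blocks have total size at most $m-1$, and $\alpha\ge0$. By (3.1), for $s\ge0$,
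$$
\|e^{sN}(I-\Pi)\|\le c\,p_m(s)\,e^{\min(\alpha,\sigma)s},\qquad
\|e^{-sN}\Pi\|\le c\,p_{m-1}(s)\,e^{-\sigma s}.
$$
Solve for $(I-\Pi)x(t)$ from time $0$, and for $\Pi x(t)$ from a later time $t+\ell$:
$$
x(t)=\int_0^te^{sN}(I-\Pi)g(t-s)\,ds-\int_0^\ell e^{-sN}\Pi g(t+s)\,ds+e^{-\ell N}\Pi x(t+\ell).
$$
The expected norm of the last term is $O(p_{m-1}(\ell)e^{-\ell/T})$, which tends to $0$ as $\ell\to\infty$. Therefore
$$
\frac{\mathbb E\|x(t)\|}{c}\le b\Big(K+\int_0^tp_m(s)e^{\alpha s}ds\Big)+ae^{\gamma t}\Big(K+\int_0^tp_m(s)e^{s/T}ds\Big), \tag{3.3}
$$
where $K=\int_0^\infty p_{m-1}(s)e^{-s/T}ds=T+T^2+\dots+T^{m-1}$.

By (3.2), the second bracket is at most $\tau^m\big(m-1+\tfrac12(e^{2t/T}-1)\big)$. This is at most $(m-1)\tau^me^{2t/T}$ for all $t\ge0$, which proves (ii). At $t=T$ it is at most $(m+3)\tau^m$.

For the first bracket, note that $K=\int_0^T\sum_{k=1}^{m-1}ks^{k-1}ds\le m(m-1)\int_0^T(1+s^{m-1})\,ds$. By (3.2) and $\alpha\ge0$, this bracket is at most $Q_m(\alpha,T)$ at $t=T$. This proves (i). ∎

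### 3.2. The trajectory error bound

**Assumption 3.2.** For $u=u(t)$ and each $t\in[0,T]$, we have $l_{\mathrm{OLS}}(\widehat C_{\mathrm{OLS}})<\delta$ and $l_{\mathrm{TR}}(\widehat C_{\mathrm{TR}})<\delta$. In addition, $\|P^\perp(A+B\widehat C_{\mathrm{TR}})P\|<\sqrt{\delta/\lambda}$.

This is the assumption of [8], with the role of time written out. There the true trajectory is treated as following the training distribution, and the proof applies the loss bounds to $u(t)$ at each $t\le T$. Section 4.2 shows why they have to be read in this way.

For the estimator under consideration, let $S_1,S_2,S_3$ be any matrices that bring $M$, $MP$, $P^\perp M$, respectively, to Jordan form. Put $c_i=\operatorname{cond}(S_i)$ and
$$
e_1=\operatorname{eig}_{\max}(M),\qquad e_2=\operatorname{eig}_{\max}(MP),\qquad e_3=\operatorname{eig}_{\max}(P^\perp M).
$$

**Theorem 3.3** (stated by Zhao and Li [8]). *Under Assumption 3.2,*
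$$
\mathbb E\|\widehat u_{\mathrm{OLS}}(T)-u(T)\|\le c_1\sqrt\delta\,\|B\|\,Q_m(e_1,T), \tag{3.4}
$$
$$
\begin{aligned}
\mathbb E\|\widehat u_{\mathrm{TR}}(T)-u(T)\|\le c_2\sqrt\delta\,\Big(&\|B\|\,Q_m(e_2,T)\\
&+\frac{9m^4c_3}{\sqrt\lambda}\big(1+3m^2c_1\sqrt\delta\,\|B\|\big)\|M\|\,(1\vee T^{3m})(1\vee e^{e_1T})\Big).
\end{aligned} \tag{3.5}
$$

The proof gives slightly more: (3.5) remains true with $27m^2$ in place of $9m^4$ and $1$ in place of $3m^2$. Each of its three steps uses one equation from section 2.2.

*Proof.* Put $\beta=\sqrt\delta\,\|B\|$ and $\eta=\sqrt{\delta/\lambda}$. By the Cauchy–Schwarz inequality, $\mathbb E\|r(t)\|\le\beta$ for both estimators and all $t\ge0$. For $\widehat C_{\mathrm{TR}}$ we also have $\mathbb E\|P^\perp r(t)\|\le\eta$ and $\|P^\perp MP\|\le\eta$.

*Step 1: growth of the error.* Let $\gamma=(e_1\vee0)+1/T$. Variation of constants in (2.1), together with (3.1) and (3.2), gives
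$$
\mathbb E\|w(t)\|\le c_1\beta\int_0^tp_m(s)e^{e_1s}ds\le c_1\beta\,\tau^me^{\gamma t}\qquad(t\ge0). \tag{3.6}
$$
At $t=T$ the integral is at most $Q_m(e_1,T)$, which proves (3.4).

From now on $\widehat C=\widehat C_{\mathrm{TR}}$. If $V=\{0\}$, then $w=0$. If $V=\mathbb R^m$, then $MP=M$, and the same estimate with $S_2$ in place of $S_1$ gives (3.5). Otherwise $m\ge2$, and both $MP$ and $P^\perp M$ are singular. By (3.6), both $w$ and $z$ satisfy the growth condition of Lemma 3.1 at rate $\gamma$ and at every larger rate.

*Step 2: the normal component.* By (3.6), the forcing in (2.2) has expected norm at most $\eta(1+c_1\beta\tau^m)e^{\gamma t}$. Lemma 3.1(ii) with $N=P^\perp M$ gives
$$
\mathbb E\|z(t)\|\le R\,e^{(\gamma+2/T)t},\qquad R:=(m-1)\,c_3\,\eta\,\tau^m(1+c_1\beta\tau^m).
$$

*Step 3: the whole error.* The forcing in (2.3) therefore has expected norm at most $\beta+\|M\|Re^{(\gamma+2/T)t}$. Lemma 3.1(i) with $N=MP$ and rate $\gamma+2/T$ gives
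$$
\mathbb E\|w(T)\|\le c_2\beta\,Q_m(e_2,T)+(m+3)\,c_2\|M\|R\,\tau^me^{\gamma T+2}.
$$
Now $e^{\gamma T+2}=e^3(1\vee e^{e_1T})$ and $(m-1)(m+3)e^3\le\frac43e^3m^2\le27m^2$. Hence
$$
\mathbb E\|w(T)\|\le c_2\beta\,Q_m(e_2,T)+27m^2c_2c_3\,\eta\,(1+c_1\beta)\,\|M\|\,\tau^{3m}(1\vee e^{e_1T}).
$$
Since $27m^2\le9m^4$ for $m\ge2$, this implies (3.5). ∎

**Remark 3.4.** The argument in [8] bounds $1\vee e^{e_2T}$ and $1\vee e^{e_3T}$ by $1\vee e^{e_1T}$, which requires
$$
e_2\vee e_3\le e_1\vee0. \tag{3.7}
$$
When (3.7) holds, $\Pi=0$ in both uses of Lemma 3.1. Then (3.3) holds with $K=0$, and the lemma reduces to one forward integral. The backward integral is the only device we have added, and it is needed only in cases that the earlier argument does not cover.

## 4. Examples

The following examples explain the hypotheses. They are not used in the proof.

### 4.1. The three rates need not be ordered

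Take $m=n=2$, $B=I$, $C^*=0$, $V=\mathbb R\times\{0\}$ and $u(0)=(1,0)^\top$. For $\kappa>0$ and $\theta\in\{1,-2\}$, let
$$
A=\begin{pmatrix}\theta&-3/\kappa\\0&-1-\theta\end{pmatrix},\qquad
\widehat C=\begin{pmatrix}0&0\\\kappa&0\end{pmatrix}.
$$
For the single sample $(1,0)^\top$ with noisy label $(0,(1+\lambda)\kappa)^\top$, the estimators are $\widehat C_{\mathrm{TR}}=\widehat C$ and $\widehat C_{\mathrm{OLS}}=(1+\lambda)\widehat C$. Both losses are at most $(1+\lambda)^2\kappa^2e^{2T}$ on $[0,T]$, and $\|P^\perp MP\|=\kappa$. So for any $\delta,\lambda,T>0$, Assumption 3.2 holds once $\kappa$ is small.

The matrix $M=A+\widehat C$ has trace $-1$ and determinant $1$, so $e_1=-1/2$. However, $e_2=1$ when $\theta=1$, and $e_3=1$ when $\theta=-2$. Either rate can therefore violate (3.7).

### 4.2. An initial or time-averaged loss bound is not enough

Take $m=n=1$, $T=1$, $A=-\kappa$, $B=1$, $C^*=2\kappa$, $u(0)=e^{-\kappa}$ and $\delta=2\kappa$. Let $\widehat C=0$, which is the least squares fit when the noise cancels the labels. The loss at time $t$ is $4\kappa^2e^{2\kappa(t-1)}$. Both its initial value and its average over $[0,1]$ are smaller than $\delta$.

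The error at time $1$ equals $1-e^{-2\kappa}$, while the right-hand side of (3.4) is at most $3\sqrt{2/\kappa}$. For large $\kappa$, the bound thus fails under either weaker reading of Assumption 3.2.

## 5. Conclusion

We have derived the trajectory error bound of Zhao and Li from one estimate for solutions of known growth, applied twice. Working with pure exponential bounds removes the nested integrals and improves the dependence on the dimension. It also shows that the theorem is true as stated, although the spectral ordering used in its original proof can fail. The argument relies on constant coefficients, and nonlinear dynamics near a curved data manifold are not treated here.

## References

[1] Ju. L. Daleckiĭ and M. G. Kreĭn, *Stability of Solutions of Differential Equations in Banach Space*, Transl. Math. Monogr. 43, American Mathematical Society, Providence, RI, 1974.

[2] V. G. Kurbatov and I. V. Kurbatova, *The Gelfand–Shilov type estimate for Green's function of the bounded solutions problem*, Qual. Theory Dyn. Syst., 17 (2018), pp. 619–629.

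[3] V. G. Kurbatov and I. V. Kurbatova, *An estimate of Green's function of the problem of bounded solutions in the case of a triangular coefficient*, arXiv:1901.00792, 2019.

[4] J. Ling, A. Kurzawski, and J. Templeton, *Reynolds averaged turbulence modelling using deep neural networks with embedded invariance*, J. Fluid Mech., 807 (2016), pp. 155–166.

[5] O. Perron, *Die Stabilitätsfrage bei Differentialgleichungen*, Math. Z., 32 (1930), pp. 703–728.

[6] J. Tompson, K. Schlachter, P. Sprechmann, and K. Perlin, *Accelerating Eulerian fluid simulation with convolutional networks*, in Proceedings of the 34th International Conference on Machine Learning, 2017, pp. 3424–3433.

[7] C. F. Van Loan, *The sensitivity of the matrix exponential*, SIAM J. Numer. Anal., 14 (1977), pp. 971–981.

[8] J. Zhao and Q. Li, *Mitigating distribution shift in machine learning-augmented hybrid simulation*, arXiv:2401.09259, 2024. Our comments refer to the arXiv text.
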